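# Limits of Contrast Invariance: Universal Images and Sharp Stability Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** The contrast invariant SNR of Weiss, Escande, Bathie and Dong compares two images up to the local contrast changes defined by a tree of shapes. We determine how much discrimination this invariance can destroy on an $N\times N$ grid. We construct one binary image whose local contrast changes approximate all images of bounded range and bounded variation with mean square error $O(\log N/N)$, and we prove that no image achieves a better order. We then consider all dissimilarities that respect the invariance and are 1-Lipschitz in both images for the normalized $\ell^p$ norm, $1\le p<\infty$. On two $C^1$ scenes whose gradients are not everywhere parallel, the largest one has order $N^{-1/p}$ for $p>1$ and $\log N/N$ for $p=1$. Hence no redesign of the measure can be invariant, uniformly Lipschitz and discriminative at all resolutions. For $p=1$, and when the gradients are exactly opposite only on a null set, we identify the leading coefficient up to absolute constants. It depends on the angle between the gradients through the inverse of a logarithm.

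**Keywords** Local contrast change, tree of shapes, isotonic regression, image quality measure, stability, lower bounds.

## 1 Introduction

An image quality measure should ignore changes of illumination, resist small perturbations and tell different scenes apart. This paper quantifies the conflict between these requirements when illumination is modeled by local contrast changes.

### 1.1 The problem

Let $\Omega=\{1,\dots,N\}^2$ with $N\ge2$, and write $x\sim y$ for 4-adjacent pixels. For $1\le p<\infty$, set
$$\|u\|_p^p=\frac1{N^2}\sum_x|u(x)|^p,\qquad \|\nabla u\|_p^p=\frac1{N^2}\sum_{\{x,y\}:\,x\sim y}|u(x)-u(y)|^p .$$
The associated distance to a set is $\operatorname{dist}_p$. Logarithms are in base 2 unless indicated. A scene $f\in C^1([0,1]^2)$ gives the image $f_N(x)=f(x/N)$, for which $\|\nabla f_N\|_p=O(1/N)$.

Weiss, Escande, Bathie and Dong [1] attach to an image $u_1$ three cones of contrast changes, $\mathcal U_{glo}(u_1)\subseteq\mathcal U_{loc1}(u_1)\subseteq\mathcal U_{loc2}(u_1)$. Up to an additive constant, their measures are
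$$SNR_{\mathcal T}(u_1,u_0)=20\log_{10}\frac{\|u_0\|_2}{\operatorname{dist}_2(u_0,\mathcal U_{\mathcal T}(u_1))}.$$
The model $loc1$, based on the tree of shapes, discriminates best in their experiments. The denominator is 1-Lipschitz in $u_0$, but they observe that it is unstable in $u_1$, and they suggest quantizing or denoising $u_1$ [1, Section 5.6].

We ask two questions. How high can an image score against references that are unrelated to it? Could a better measure keep the invariance and be stable in both arguments?

### 1.2 Main results

*A universal image.* For each model and each $p$, Theorem 1 gives the order of the smallest $K$ for which a single image $v$ satisfies $\operatorname{dist}_p(u_0,\mathcal U_{\mathcal T}(v))\le K\|\nabla u_0\|_p$ for all $u_0$. For the tree of shapes, this order is $\log N$ if $p=1$ and $N^{1-1/p}$ if $p>1$. An explicit binary image attains it.

*A limit on every invariant measure.* By Theorem 2, an invariant dissimilarity that separates two fixed $C^1$ scenes by a fixed amount has $\ell^2$ Lipschitz constant at least of order $\sqrt N$. This order is attained whenever the two gradients are not everywhere parallel.

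*What remains visible.* Theorem 3 bounds the largest invariant 1-Lipschitz dissimilarity in $\ell^1$, from above and below, by integrals of an explicit density. For two unit ramps at a fixed angle $\theta\in(0,\pi)$, its order as $N\to\infty$ is $\log N/(N\log(2\pi/\theta))$.

*Noise.* Theorem 4 shows that Gaussian noise of fixed variance, without quantization, also makes any image of bounded variation asymptotically universal.

The results concern orders of magnitude in $N$. The constants are not optimized, and we make no numerical claim at a given resolution.

## 2 Existing results

### 2.1 Level lines and image comparison

Local contrast changes come from [2] and the tree of shapes from [3,4]. The instability reported in [1] is experimental and concerns the particular measures defined there. We know of no earlier approximation rate or lower bound for these cones.

### 2.2 Commuting functions

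The closest results belong to symplectic geometry. Two functions on a surface Poisson commute when their gradients are parallel. Non-commutation survives small uniform perturbations [5]. In contrast, Samvelyan [6, Theorem 2.1] and Samvelyan and Zapolsky [7, Theorem 1.7] show that commuting pairs are dense when one of the two errors is measured in $L^p$, $p<\infty$.

Their constructions flatten a function on small cells separated by thin corridors, a device also found in Kolmogorov's work on superpositions [8]. On a grid, cells of a single side $r$ give Lipschitz scenes an error of order $(1/r+(r/N)^p)^{1/p}$, which is at best $N^{-1/(p+1)}$. We use all scales to reach the optimal rate, and we also preserve the order between level lines.

### 2.3 Maps to trees

A continuous map from a square to a tree has a large fiber, by Lebesgue's covering lemma (see [9, Lemma 2.1]). Alon, Karp, Peleg and West [10] sum a related obstruction over scales to show that spanning trees of the grid have logarithmic average stretch. We borrow this summation. The estimate needed at each scale is new: Lemma 3 below is sharp for nearly parallel gradients, and it uses monotonicity to distinguish equal from opposite orientations.

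## 3 Local contrast changes

### 3.1 The three cones

The *components* of a black and white colouring of $\Omega$ are its white 4-connected components and its black 8-connected components. We use the corner $o=(1,1)$ as the point at infinity. If a component $\Gamma$ does not contain $o$, its *saturation* is the complement of the connected component of $o$ in $\Omega\setminus\Gamma$. Here $\Omega\setminus\Gamma$ carries 8-adjacency if $\Gamma$ is white, and 4-adjacency if $\Gamma$ is black.

Given an image $v$ and a level $\lambda$, colour $\{v\ge\lambda\}$ white and the rest black. The saturations obtained as $\lambda$ varies are the *shapes* of $v$. A shape $\omega$ is *upper*, with sign $s_\omega=1$, if it comes from a white component. Otherwise it is *lower*, with $s_\omega=-1$. Shapes are nested or disjoint [3,4], so together with the root $\Omega$ they form a tree. Let $\pi(x)$ be the smallest node containing $x$.

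**Definition 1 ([1])** The cone $\mathcal U_{loc1}(v)$ consists of the images $u(x)=\alpha_{\pi(x)}$, where the node values satisfy $s_\omega(\alpha_\omega-\alpha_{\operatorname{parent}(\omega)})\ge0$. Equivalently,
$$u=c+\sum_\omega\gamma_\omega s_\omega\mathbb 1_\omega,\qquad c\in\mathbb R,\ \gamma_\omega\ge0. \tag{1}$$
The cone $\mathcal U_{glo}(v)$ consists of the images $u$ such that $v(x)\le v(y)$ implies $u(x)\le u(y)$. The cone $\mathcal U_{loc2}(v)$ requires this only for $x\sim y$.

The next statement is a form of [1, Lemma 2].

**Lemma 1 (Monotone paths)** *Let $x\sim y$ and $v(x)\le v(y)$. The node values of any $u\in\mathcal U_{loc1}(v)$ are nondecreasing along the tree path from $\pi(x)$ to $\pi(y)$.*

*Proof* The edges of this path correspond to the shapes containing exactly one of $x,y$. If such a shape is the saturation of $\Gamma$, the inner pixel belongs to $\Gamma$ and the outer pixel has the other colour. Hence the path leaves only lower shapes and enters only upper shapes. ∎

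Our lower bounds use only the tree structure and Lemma 1, so they hold for any border convention with these two properties.

### 3.2 Building local contrast changes

Fix a colouring with at least one black pixel. An image $u$ is *adapted* to it if $u$ is constant on each white component and $u(x)\ge u(y)$ whenever $x$ is white, $y$ is black and $x\sim y$. It is *strictly adapted* if these inequalities are strict.

**Lemma 2 (Gluing)** *Let $v$ be strictly adapted and let $u$ be adapted. Suppose that on each black component $B$ we have $u=T_B\circ v$ with $T_B$ nondecreasing. Then $u\in\mathcal U_{loc1}(v)$.*

The proof is in Appendix A.

### 3.3 An obstruction at every scale

Let $u^1,u^2\in\mathcal U_{loc1}(v)$ have node values $\alpha=(\alpha^1,\alpha^2)$. We view $u=(u^1,u^2)$ as an approximation of a map $F:\Omega\to\mathbb R^2$. Let $T_x$ be the union of the tree paths from $\pi(x)$ to $\pi(y)$ over $y\sim x$, and put
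$$e(x)=|u(x)-F(x)|_\infty,\qquad E(x)=\max_{\omega\in T_x}|\alpha_\omega-F(x)|_\infty .$$
By Lemma 1, each coordinate of $\alpha$ on such a path lies between its values at the two ends. Therefore
$$E(x)\le\max_{y=x\text{ or }y\sim x}e(y)+\max_{y\sim x}|F(y)-F(x)|_\infty . \tag{2}$$

**Lemma 3 (Loop inequality)** *Let $A$ be a $2\times2$ matrix with rows $a,b$ such that $1=|a|\ge|b|$ and $\delta=|\det A|>0$. Let $\tau$ be the Euclidean distance from $b$ to the half-line $\mathbb R_+a$. Suppose that, on an $M\times M$ square of pixels $P$,*
$$|F(x)-F(y)-A(x-y)|_\infty\le\tfrac{\delta}{200}|x-y| . \tag{3}$$
*Then for every integer $t$ with $4\le t\le\delta M/1000$,*
$$\sum_{x\in P}\psi_t(E(x))\ge\frac{M^2}{1424},\qquad\text{where }\psi_t(z)=\min(z,t/\tau)\,\mathbb 1_{z\ge t}. \tag{4}$$

The proof is in Appendix B. The truncation in $\psi_t$ will allow us to add the contributions of scales separated by a factor $2/\tau$.

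## 4 A universal image

### 4.1 Construction

Assume first that $N=2^m$. Let $\nu(k)$ be the exponent of 2 in the integer $k$, and define
$$G(i)=\max_{1\le k\le N}\big(\nu(k)-|i-k|\big),\qquad v^\circ(x)=\max\big(G(x_1),G(x_2)\big)\bmod 2. \tag{5}$$
For other values of $N$, restrict the image built for the next power of two. The image $v^\circ$ draws a quadtree in which thin contours of alternating colours isolate each generation from the next.

### 4.2 Optimality

Put $\kappa_1(N)=\log N$ and $\kappa_p(N)=N^{1-1/p}$ for $p>1$. Let $K_p^{\mathcal T}(v)$ be the smallest $K$ such that
$$\operatorname{dist}_p(u_0,\mathcal U_{\mathcal T}(v))\le K\|\nabla u_0\|_p\quad\text{for all images }u_0.$$

**Theorem 1** *For $1\le p<\infty$, with constants depending only on $p$,*
$$\inf_vK_p^{glo}(v)\asymp N,\qquad\inf_vK_p^{loc1}(v)\asymp\kappa_p(N),\qquad\inf_vK_p^{loc2}(v)\asymp1 .$$
*The second order is attained by $v^\circ$ and the third by a checkerboard. For every $v$, each lower bound is witnessed by one of the ramps $\pm x_1,\pm x_2$.*

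**Corollary 1 (Bounded variation)** *There are absolute constants $c,C>0$ with the following properties. Every $u_0:\Omega\to[0,1]$ satisfies*
$$\operatorname{dist}_2(u_0,\mathcal U_{loc1}(v^\circ))^2\le C\log N\,\|\nabla u_0\|_1 .$$
*For every $v$, some binary horizontal or vertical step edge $u_0$, for which $\|\nabla u_0\|_1=1/N$, satisfies*
$$\operatorname{dist}_2(u_0,\mathcal U_{loc1}(v))^2\ge c\,\frac{\log N}{N}.$$

Both statements are proved in Appendix C. They show that $v^\circ$ scores at least $10\log_{10}(N/\log N)-O(1)$ decibels against all references with values in $[0,1]$, variation $O(1/N)$ and norm bounded below. Since $v^\circ$ has two gray levels, limiting the number of gray levels gives no protection.

## 5 Invariance and stability

### 5.1 The largest stable measure

**Definition 2** Two images $u,u'$ are *twins* if $u'\in\mathcal U_{loc1}(u)$ and $u\in\mathcal U_{loc1}(u')$. A dissimilarity $d$ is *invariant* if it vanishes on twins. We set
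$$D_p(u_0,u_1)=\inf_{u,u'\text{ twins}}\ \|u-u_0\|_p+\|u'-u_1\|_p .$$

This invariance requirement is weak. It is met by the residuals of both local models in [1] and by their symmetrized versions. The function $D_p$ is invariant and 1-Lipschitz in each argument. Any invariant $d$ that is $\Lambda$-Lipschitz in each argument for $\|\cdot\|_p$ satisfies $d\le\Lambda D_p$, by comparison with an arbitrary pair of twins. So $D_p$ is the largest measure that a stable redesign can produce.

**Theorem 2** *Let $1\le p<\infty$.*

*(i) For all images, $D_p(u_0,u_1)\le C_p\,\kappa_p(N)\,(\|\nabla u_0\|_p+\|\nabla u_1\|_p)$.*

*(ii) Let $f,g\in C^1([0,1]^2)$ and suppose that $\det(\nabla f,\nabla g)$ is not identically zero. Then $D_p(f_N,g_N)\asymp\kappa_p(N)/N$ as $N\to\infty$, with constants depending on $f,g,p$.*

In particular, invariant dissimilarities whose $\ell^2$ Lipschitz constants are $o(\sqrt N)$ tend to zero on every pair of $C^1$ scenes. This includes any combination of a denoiser with a measure from [1], provided that the combination is still invariant.

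### 5.2 The angle between the gradients

For $a,b\in\mathbb R^2$ making an angle $\theta\in[0,\pi]$, define
$$\mu=\max(|a|,|b|),\qquad\tau=\min(|a|,|b|)\,\sin\min(\theta,\pi/2),\qquad\Phi(a,b)=\frac{\mu}{\log(2\mu/\tau)} .$$
We set $\tau=0$ if a vector vanishes, and $\Phi=0$ if $\tau=0$. The function $\Phi$ is continuous. The number $\tau$ is the distance from the shorter vector to the half-line spanned by the longer one, as in Lemma 3.

**Theorem 3** *There are absolute constants $c,C>0$ such that, for all $f,g\in C^1([0,1]^2)$,*
$$\liminf_{N\to\infty}\frac{N}{\log N}D_1(f_N,g_N)\ \ge\ c\int_{\{\det(\nabla f,\nabla g)\neq0\}}\Phi(\nabla f,\nabla g),$$
$$\limsup_{N\to\infty}\frac{N}{\log N}D_1(f_N,g_N)\ \le\ C\int_{[0,1]^2}\Phi(\nabla f,\nabla g).$$
*The two integrals coincide unless the gradients are nonzero and point in exactly opposite directions on a set of positive measure.*

Theorems 2 and 3 are proved in Appendix D. For $f=x_1$ and a fixed $0<\delta\le1$, we obtain the following orders as $N\to\infty$, with constants independent of $\delta$.

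| $g$ | $x_1+\delta x_2$ | $-x_1+\delta x_2$ | $-x_1$ |
|---|---|---|---|
| $D_1(f_N,g_N)$ | $\dfrac{\log N}{N\log(2/\delta)}$ | $\dfrac{\log N}{N}$ | $O(1/N)$ |

For the last entry, colour the columns alternately. Keep both images on the black columns, and give each white column $1/N$ plus the largest adjacent value. Lemma 2 shows that the resulting images are twins. Hence the lower bound in Theorem 3 cannot be extended to the whole square.

### 5.3 Noisy images

The image $v^\circ$ is designed for the purpose, but ordinary noise has a similar effect.

**Theorem 4** *There are absolute constants $\xi,C>0$ with the following property. Let $V\ge1$, $\sigma>0$ and $\|\nabla u_1\|_1\le V\sigma/N$. Let $w$ have independent standard Gaussian pixels. Then*
$$\mathbb E\ \sup_{u_0}\ \operatorname{dist}_2\big(u_0,\mathcal U_{loc1}(u_1+\sigma w)\big)^2\le C\,(V/N)^{\xi},$$
*where the supremum is over all $u_0:\Omega\to[0,1]$ with $\|\nabla u_0\|_1\le V/N$.*

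The proof is in Appendix E. We do not determine the best exponent $\xi$, and the statement does not cover images quantized after the noise is added.

## A Proof of the gluing lemma

Fix a colouring, and join two components when they contain 4-adjacent pixels. We need three classical facts (see [11]), which we verify for our border convention.

**(a) The graph of components is a tree.** Add one diagonal to each $2\times2$ block, choosing a diagonal with two black ends whenever possible. The monochromatic connected components of this triangulated square are exactly our components. Let $B$ and $W$ be adjacent black and white components. Each triangle has zero or two edges joining $B$ to $W$. Triangles generate the cycle space, so every closed walk uses an even number of such edges. A cycle of components through the edge $BW$ would lift to a closed walk using exactly one.

**(b) Boundaries of branches.** Let $S(B,W)$ be the union of the components on the $W$ side of the edge $BW$. Take $x\in S(B,W)$ and $y\notin S(B,W)$. If $x\sim y$, then $x\in W$ and $y\in B$.

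If $x,y$ are diagonal neighbours, we still have $x\in W$. Indeed, let $z$ be a common 4-neighbour. If $z\notin S(B,W)$, the previous case applies. Otherwise $z\in W$ and $y\in B$. Then $x$ is white, since it is 8-adjacent to $B$ without belonging to it, and so $x\in W$.

**(c) Saturations.** For a black component $B$, the sets $S(B,W)$ are pairwise not 4-adjacent. Each is 4-connected, since a diagonal step in another black component can be replaced by two steps avoiding $B$. For a white component $W$, the sets $\Omega\setminus S(B,W)$ are 8-connected, and they are pairwise not 8-adjacent by (b). Hence, when the tree is rooted at the component of $o$, the saturation of any other component is its union with its descendants.

**Lemma 4** *Let $v$ be an image, $H\subseteq\Omega$ and $\lambda\in\mathbb R$. Suppose that $v\ge\lambda$ at every pixel of $H$ that is 8-adjacent to $\Omega\setminus H$, and that $v<\lambda$ at every pixel outside $H$ that is 4-adjacent to $H$. Then $\mathbb 1_H\in\mathcal U_{loc1}(v)$.*

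*Proof* Use the colouring of $v$ at level $\lambda$. The hypotheses imply that $\mathbb 1_H$ is constant on each component, and that its value on a white component is at least its value on any adjacent black one. By (c), $\mathbb 1_H$ is a constant plus a sum of indicators of saturations, each multiplied by the jump of $\mathbb 1_H$ from the parent component. These jumps have the signs required in (1). ∎

*Proof of Lemma 2* Fix a black component $B$. Let $u_B$ equal $u$ on $B$ and equal the constant $u(W)$ on each $S(B,W)$. We claim that $u_B\in\mathcal U_{loc1}(v)$.

By (b) and strict adaptedness, $S(B,W)$ satisfies Lemma 4 at level $v(W)$. Next, let $\lambda_0<\dots<\lambda_k$ be the values of $v$ on $B$, and let $B_l=B\cap\{v\ge\lambda_l\}$. Let $H_l$ be the union of $B_l$ and of those $S(B,W)$ for which $W$ is 4-adjacent to $B_l$. Then $H_l$ satisfies Lemma 4 at level $\lambda_l$:

- A pixel of $H_l$ that is 8-adjacent to the complement lies in $B_l$ or, by (b), in one of these $W$. In both cases $v\ge\lambda_l$ there.
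- A pixel outside $H_l$ that is 4-adjacent to $H_l$ cannot lie in an omitted branch, since that branch would then be adjacent to $B_l$. So it lies in $B\setminus B_l$.

The image
$$T_B(\lambda_0)+\sum_{l\ge1}\big(T_B(\lambda_l)-T_B(\lambda_{l-1})\big)\mathbb 1_{H_l}$$
equals $u$ on $B$. On $S(B,W)$ it equals the maximum of $u$ over the pixels of $B$ that are 4-adjacent to $W$, which is at most $u(W)$. Adding nonnegative multiples of the indicators of the $S(B,W)$ gives $u_B$ and proves the claim.

Now let $x\sim y$. If one of these pixels is black, the pair meets exactly one black component $B$. Then $u_B$ has the same increment as $u$ across the pair, and every other $u_{B'}$ has increment zero. If both pixels are white, all these increments vanish. Hence $u-\sum_Bu_B$ is constant. ∎

## B Proof of the loop inequality

Choose a unit vector $a'\perp a$ such that $b=\beta a+\delta a'$. Note that $|\beta|\le1$ and $\delta\le\tau\le1$. Put $\rho=\lceil40t/\delta\rceil\le41t/\delta$.

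**The loop.** Let $q=(q_1,q_2)$ run through the $4\rho$ boundary points of $\{0,\dots,\rho\}^2$. Given a base pixel $x$, put $x_q=x+\lfloor q_1a+q_2a'\rfloor$, with the floor taken in each coordinate. We have $|x_q-x|\le1.5\rho\le0.07M$. So for at least $M^2/2$ base pixels, all the $x_q$ lie in $P$.

Fix such a base pixel. Write $T_q=T_{x_q}$, $E_q=E(x_q)$ and
$$z(q)=F(x)+(q_1,\ \beta q_1+\delta q_2).$$
By (3), $|F(x_q)-z(q)|_\infty\le1.5\rho\delta/200+\sqrt2\le t$. Thus
$$|\alpha_\omega-z(q)|_\infty\le E_q+t\qquad\text{for all }\omega\in T_q. \tag{6}$$
Consecutive pixels $x_q$ are equal or 8-adjacent, so their subtrees intersect. The union of the $T_q$ over an arc of the loop is therefore a subtree.

Consider the integers $s\in[10t,\rho-10t]$, of which there are at least $\rho/2$. Say that $q$ *serves* $s$ if $E_q\ge t$, $|q_1-s|\le10E_q$, and at least one of the following holds:

1. $|q_1-s|\le10t$;
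2. some $\omega\in T_q$ satisfies $|\alpha_\omega-z(s,0)|_\infty\le4t$.

**Every $s$ is served.** If a point $q$ with $q_2=0$ and $|q_1-s|\le10t$ has $E_q\ge t$, it serves $s$. Suppose there is no such point.

Cut the loop into three closed arcs at $(s-10t,0)$, $(s,0)$ and $(s+10t,0)$. The three corresponding subtrees intersect pairwise. By the Helly property of subtrees, they have a common node $\omega$. So $\omega\in T_{q^-}\cap T_{q^+}\cap T_q$, where $q^-,q^+$ lie on the short arcs with $q_1^-\le s\le q_1^+$, and $q$ lies on the long arc.

By (6), $\alpha_\omega$ is within $2t$ of both $z(q^-)$ and $z(q^+)$. Hence $q_1^+-q_1^-\le4t$, and one of $q_1^\pm$ is within $2t$ of $s$. It follows that $|\alpha_\omega-z(s,0)|_\infty\le4t$.

Let $\Delta=|z(q)-z(s,0)|_\infty$, so that $\Delta\ge|q_1-s|$. If $|q_1-s|<10t$, then $q_2=\rho$ and $\Delta\ge\delta\rho-10t\ge30t$. So $\Delta\ge10t$ in all cases. Now (6) gives $E_q\ge\Delta-5t\ge\Delta/2$, and $q$ serves $s$.

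**A point $q$ serves at most $89\,\psi_t(E_q)$ integers.** We may assume $E_q\ge t$. The condition $|q_1-s|\le10E_q$ gives the bound $21E_q$. It remains to prove the bound $89t/\tau$.

If $\delta\ge\tau/2$, there are at most $\rho\le82t/\tau$ integers in all.

If $\delta<\tau/2$, then $\beta<0$ and $\tau^2=\beta^2+\delta^2$, so $\beta\le-\tau/2$. The set $T_q$ is a union of at most four paths. By Lemma 1, $\alpha^1$ and $\alpha^2$ are monotone in the same direction along each of them. Suppose that two nodes $\omega,\omega'$ of one path satisfy condition 2 for $s$ and $s'$ respectively, with $s'-s>16t/\tau$. Then
$$\alpha^1_{\omega'}-\alpha^1_\omega\ge s'-s-8t>0,\qquad\alpha^2_{\omega'}-\alpha^2_\omega\le\beta(s'-s)+8t<0,$$
which is impossible. So $q$ serves at most $(20t+1)+4(16t/\tau+1)\le89t/\tau$ integers.

**Averaging.** The last two steps give $\sum_q\psi_t(E(x_q))\ge\rho/178$. Sum this over the base pixels. For each $q$ the map $x\mapsto x_q$ is injective, so
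$$4\rho\sum_{y\in P}\psi_t(E(y))\ge\frac{M^2}2\cdot\frac{\rho}{178}.$$
This is (4). ∎

## C Proofs of the universality results

### C.1 Upper bounds in Theorem 1

We first prove a trace inequality. If $Q$ is a square of side $r$ and $L$ is a row or column of $Q$, then
$$\frac1{r^2}\sum_{x\in L}\sum_{y\in Q}|u_0(x)-u_0(y)|^p\le(2r)^{p-1}\sum_{\{z,z'\}\subset Q,\ z\sim z'}|u_0(z)-u_0(z')|^p. \tag{7}$$
To see this, join $x$ to $y$ by moving first perpendicularly to $L$ and then parallel to it. Each path has at most $2r$ edges and each edge is used by at most $r^2$ pairs. Hölder's inequality gives (7).

**The tree of shapes.** Let $N=2^m$ and $h(x)=\max(G(x_1),G(x_2))\in\{0,\dots,m\}$. Colour $x$ white when $h(x)$ is odd. The pixel $o$ is black and $v^\circ$ is strictly adapted. Since $h$ changes by at most 1 between 8-neighbours, it is constant on components.

Let $Q_j(x)$ be the square containing $x$ whose sides are intervals of the form $((k-1)2^j,k2^j]$, with $Q_j(x)=\Omega$ for $j\ge m$. Let $\bar u_j(x)$ be the mean of $u_0$ on $Q_j(x)$. For 8-neighbours $x,y$,
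$$h(x),h(y)\le j\ \Longrightarrow\ Q_{j+1}(x)=Q_{j+1}(y), \tag{8}$$
because otherwise one of their coordinates is divisible by $2^{j+1}$. With $j=h(x)$, define
$$u(x)=\begin{cases}\bar u_{j+1}(x)&\text{if $j$ is even},\\ \max\{\bar u_j(y):y\in Q_{j+2}(x)\}&\text{if $j$ is odd}.\end{cases}$$
By (8), $u$ is constant on components. Let $x$ be white with $h(x)=j$, and let $y\sim x$ be black. Then $y\in Q_{j+2}(x)$ by (8), and $u(y)$ equals $\bar u_j(y)$ or $\bar u_{j+2}(x)$. Both values are at most $u(x)$. So $u$ is adapted, and Lemma 2 gives $u\in\mathcal U_{loc1}(v^\circ)$.

We next locate the pixels of height $j$. If $G(i)=j$, the maximum in (5) is attained at a multiple $k$ of $2^j$. On a dyadic interval of length $2^j$, the maximum over the multiples to its left is strictly decreasing in $i$. The maximum over the remaining multiples is strictly increasing. So $G=j$ at no more than two points of the interval. Consequently, inside a square $Q=Q_{j+2}$ of side $r\le2^{j+2}$, the set $\{h=j\}$ is covered by 16 rows and columns.

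At a pixel $x$ of this set, $u(x)$ is the mean of $u_0$ over a subset of $Q$ with at least $r^2/16$ pixels. Jensen's inequality gives
$$|u(x)-u_0(x)|^p\le\frac{16}{r^2}\sum_{y\in Q}|u_0(x)-u_0(y)|^p.$$
Apply (7), then sum over $Q$ and $j$:
$$\|u-u_0\|_p^p\le256\sum_{j=0}^m2^{(j+3)(p-1)}\|\nabla u_0\|_p^p\le C_p\,\kappa_p(N)^p\,\|\nabla u_0\|_p^p. \tag{9}$$

For general $N$, extend $u_0$ by reflection to the next power of two. This multiplies the sum of the $p$-th powers of its increments by at most 4. The restriction of $u$ to $\Omega$ is still adapted and constant on components, so Lemma 2 still applies.

**The other models.** For $glo$, approximate $u_0$ by its mean, and use Jensen's inequality and (7) on each row of $\Omega$. For $loc2$, let $v$ be a checkerboard. Keep $u_0$ on its low pixels. On each high pixel, take the maximum of $u_0$ over that pixel and its 4-neighbours. Each error is then bounded by the increment of $u_0$ on an incident edge.

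### C.2 Lower bounds in Theorem 1

Let $u,u'\in\mathcal U_{loc2}(v)$ approximate $x_1$ and $-x_1$. On a pair $x,\ x+(k,0)$ with $k=1$, the increments of $u$ and $u'$ are both nonnegative or both nonpositive. The target increments are $k$ and $-k$. So one of the four errors on this pair is at least $k/2$. There are $N\lfloor N/2\rfloor$ disjoint such pairs, which proves the bound for $loc2$. The same argument with $k=\lfloor N/2\rfloor$ proves it for $glo$.

For $loc1$ and $N<4000$, use the inclusion $\mathcal U_{loc1}\subseteq\mathcal U_{loc2}$. For $N\ge4000$, apply Lemma 3 with $F(x)=x$, $P=\Omega$ and $\delta=\tau=1$. It gives $\#\{E\ge t\}\ge N^2/(1424t)$. By (2),
$$\#\{e\ge t/2\}\ge\frac{N^2}{7120\,t}\qquad\text{for integers }4\le t\le N/1000 .$$
Multiply by $t^p$ and sum over the powers of two in this range. The sum of $t^p$ over those with $t\le2e(x)$ is at most $2^{p+1}e(x)^p$. Hence
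$$2^{p+1}\|e\|_p^p\ge\frac1{7120}\sum_tt^{p-1}\ge c_p\,\kappa_p(N)^p .$$
So one of the ramps $x_1,x_2$ is at distance at least $c_p'\kappa_p(N)$ from the cone. All the ramps satisfy $\|\nabla\cdot\|_p\le1$. ∎

### C.3 Proof of Corollary 1

If $u_0$ has values in $[0,1]$, so does the image $u$ built in C.1. Thus $\|u-u_0\|_2^2\le\|u-u_0\|_1$, and (9) gives the upper bound.

For the lower bound, take a ramp at $\ell^1$ distance at least $c\log N$ from $\mathcal U_{loc1}(v)$. Up to a constant, it is a sum of $N-1$ binary step edges. The distance to a convex cone is subadditive, so one step edge $u_0$ is at $\ell^1$ distance at least $c\log N/N$. If $u$ belongs to the cone, so does $\mathbb 1_{u\ge1/2}$, because thresholding preserves the order constraints. Finally, $|\mathbb 1_{u\ge1/2}-u_0|\le4|u-u_0|^2$ pointwise. ∎

## D Proofs of the stability bounds

Twins $u,u'$ both belong to $\mathcal U_{loc1}(u)$, so Section 3.3 applies to them.

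### D.1 Proof of Theorem 2

(i) Let $u,u'$ be the approximations of $u_0,u_1$ built in C.1. For $\varepsilon>0$, the images $u+\varepsilon v^\circ$ and $u'+\varepsilon v^\circ$ are strictly adapted and constant on components. By Lemma 2 they are twins. Use (9) and let $\varepsilon\to0$.

(ii) The upper bound follows from (i). For $p=1$, the lower bound follows from D.2 below.

For $p>1$, choose a point where the determinant is nonzero. By symmetry, assume that $\mu=|\nabla f|\ge|\nabla g|$ there. Set $F=N(f_N,g_N)/\mu$ and rescale the twins in the same way. By continuity of the gradients, (3) holds on a square of side $M\ge cN$ for large $N$.

Take $t=\lfloor\delta M/1000\rfloor$. Since $\psi_t\le t/\tau$, inequality (4) gives at least $c'N$ pixels with $E\ge t$. The last term in (2) is $O(1)$. So in the original units, one of the twins has error at least $c''$ on at least $c''N$ pixels. Its $\ell^p$ error is therefore at least a constant times $N^{-1/p}$. ∎

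### D.2 Lower bound in Theorem 3

In the setting of Lemma 3, let $R=\lceil2/\tau\rceil$, so that $\log R\le2\log(2/\tau)$. For every $z\ge0$,
$$\sum_{j\ge0}\psi_{R^j}(z)\le2z .$$
Indeed, the sum vanishes if $z<1$. Otherwise let $J$ be the largest index with $R^J\le z$. The term $J$ is at most $z$, and the earlier terms sum to at most $\sum_{j<J}R^{j+1}/2\le R^J\le z$. Summing (4) over the admissible $t=R^j$ therefore gives
$$\sum_{x\in P}E(x)\ge cM^2\left(\frac{\log M}{\log(2/\tau)}-O_\delta(1)\right), \tag{10}$$
with $c$ absolute.

Fix $\varepsilon>0$ and let $Z_\varepsilon=\{|\det(\nabla f,\nabla g)|\ge\varepsilon\}$. Partition $(0,1]^2$ into $\ell^2$ equal half-open squares. Each contains an $M\times M$ square of sample points, with $M=\lfloor N/\ell\rfloor$. In each square $P$ that meets $Z_\varepsilon$, pick a point of $Z_\varepsilon$, and let $\mu_P,\Phi_P$ be the values of $\mu,\Phi$ at this point.

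For $\ell$ large enough, uniform continuity of the gradients gives (3) on all these squares, with $F=N(f_N,g_N)/\mu_P$ and the coordinates exchanged if necessary. Apply (10), multiply by $\mu_P/N$ to return to the original units, and sum over $P$. In these units, (2) gives $\sum E\le5\sum e+O(N)$. Uniformly over all twins, we obtain
$$\|u-f_N\|_1+\|u'-g_N\|_1\ge\frac c5\cdot\frac{\log N}{N}\cdot\frac1{\ell^2}\sum_P\Phi_P-O(1/N).$$
Let $N\to\infty$, then $\ell\to\infty$. Since $\Phi$ is continuous and nonnegative, the lower limit in Theorem 3 is at least $\frac c5\int_{Z_\varepsilon}\Phi$. Finally let $\varepsilon\to0$. ∎

### D.3 Upper bound in Theorem 3

The idea is to let the black components carry nonconstant values. This allows a cell to be subdivided by a factor of order $\mu/\tau$ in a single generation.

Work with $F=(F^1,F^2)=N(f_N,g_N)$. The partition into $\ell^2$ squares cuts $\Omega$ into rectangular blocks with sides at most $M=\lceil N/\ell\rceil$. We take $N$ large. Choose $\eta>0$ bounding the oscillation of both gradients on each square, with $\eta\to0$ as $\ell\to\infty$.

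**Parameters of a block.** Evaluate $\mu,\tau$ at the centre of the square, and put $\mu'=\mu+3\eta$ and $\tau'=\tau+3\eta$. We describe the case where $|\nabla f|\ge|\nabla g|$ at the centre. In the other case, exchange the two images within the block.

There is $\zeta\in(0,1]$ with $|\nabla g-\zeta\nabla f|\le\tau+\eta$ at the centre. On the whole square,
$$|\nabla f|,\ |\nabla g|\le\mu',\qquad|\nabla g-\zeta\nabla f|\le\tau'.$$
Let $R=\lceil2\mu'/\tau'\rceil$, so that $2\le R\le3\mu'/\tau'$. Let $J$ be the least integer with $R^J\ge M$, and put $r_j=R^{J-j}$.

**The colouring.** Let $K_0$ consist of the four outer rows and columns of the block. For $1\le j\le J$, let $K_j$ consist of the pixels of the block with a coordinate divisible by $r_j$. On the block, define
$$h(x)=\min_{0\le j\le J}\ \min_{y\in K_j}\big(2j+|x-y|_\infty\big)\le2J .$$
Colour $x$ white when $h(x)$ is odd. Since $h$ vanishes on the borders of all blocks, it changes by at most 1 between any two 8-neighbours of $\Omega$. So it is constant on components. The set $\{h=0\}$ is one black component. A component of height greater than $2j$ avoids $K_0$ and $K_j$. Hence it lies in one block, inside a cell of side at most $r_j$.

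For $1\le i\le j$, the set $K_i$ consists of at most $4M/r_i\le2^{i-j+2}M/r_j$ rows and columns. The set $K_0$ consists of four, and $4\le2^{3-j}M/r_j$ because $r_1<M$. So, within a block and for $1\le j\le J$,
$$\#\{h\le2j+1\}\le\sum_{i=0}^j\big(4(j-i)+3\big)\,2^{i-j+3}\,\frac{M^2}{r_j}\le C\,\frac{M^2}{r_j}. \tag{11}$$

**The twins.** Put $u^1=u^2=0$ on $\{h=0\}$. In any other black component $B$, pick a pixel $x_B$ and put
$$u^1=F^1,\qquad u^2=\zeta F^1+(F^2-\zeta F^1)(x_B).$$
On a white component, let $u^i$ be 1 plus the maximum of $u^i$ over its black 4-neighbours. Both images are strictly adapted. Since $\zeta>0$, each is an increasing function of the other on every black component. By Lemma 2 they are twins.

**The error.** All values are $O(N)$, and $O(\ell N)$ pixels have $h\le1$. These pixels contribute $O(\ell N^2)$ to $\sum e$.

For $j\ge1$, a black component of height $2j$ lies in a cell of side $r_{j-1}=Rr_j$. Its error is at most $\sqrt2\,\tau'Rr_j\le5\mu'r_j$. A white component of height $2j+1$ lies in a cell of side $r_j$, and its black neighbours have height $2j$ or $2j+2$. Its error is at most $7\mu'r_j+1$.

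By (11), the pixels of a block with $h\ge2$ contribute at most $C\mu'M^2J+M^2$. Moreover, $J\le1+\log N/\log(2\mu'/\tau')$. Sum over the blocks and divide by $N^3$, which restores the original units and the normalization. This gives
$$\limsup_{N\to\infty}\frac N{\log N}D_1(f_N,g_N)\le\frac C{\ell^2}\sum_{\text{blocks}}\frac{\mu'}{\log(2\mu'/\tau')}.$$
The function $\mu/\log(2\mu/\tau)$, extended by zero at $\tau=0$, is uniformly continuous on bounded subsets of $\{0\le\tau\le\mu\}$. As $\ell\to\infty$, the right side therefore tends to $C\int\Phi$. ∎

## E Proof of the result on noise

We use the Russo–Seymour–Welsh estimate for site percolation on $\mathbb Z^2$ at its critical probability $p_c$ [12,13]. It provides $c_0>0$ such that, for every $n\ge1$, the annulus $\{n<|y|_\infty\le2n\}$ contains an open 4-circuit around the origin with probability at least $c_0$. The same holds for a closed 8-circuit.

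Disjoint annuli are independent. Hence, for some $\gamma>0$ and with probability at least $1-Cr^{-\gamma}$, the box of radius $r$ contains an open 4-circuit around its centre that is surrounded by a closed 8-circuit.

**Most pixels lie in a small upper shape.** Let $v=u_1+\sigma w$. Call a pixel $x$ *interior* if the box $Q_x$ of radius $r$ around it is contained in $\{2,\dots,N-1\}^2$. Call it *good* if, in addition, it belongs to an upper shape of $v$ contained in $Q_x$.

Put $A_x(u)=\sum_{y\in Q_x}|u(y)-u(x)|$. Decomposing each translation into at most $2r$ unit steps gives
$$\frac1{N^2}\sum_{x\text{ interior}}A_x(u)\le Cr^3\|\nabla u\|_1. \tag{12}$$

Choose $t_c$ with $\mathbb P(w(y)\ge t_c)=p_c$, and declare $y$ open when $w(y)\ge t_c$. Fix an interior pixel $x$ and colour $v$ at level $u_1(x)+\sigma t_c$. The Gaussian density is less than 1. So the white and the open pixels coincide in $Q_x$, except with probability at most $A_x(u_1)/\sigma$.

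Suppose that they coincide and that the two circuits exist. The black circuit confines the white component of the inner circuit to $Q_x$. The saturation of this component contains $x$, since an 8-path from $x$ to $o$ must meet the inner circuit. It is contained in $Q_x$, since $\Omega\setminus Q_x$ is connected and contains $o$. So $x$ is good. By (12), the expected proportion of pixels that are not good is at most
$$C\big(r^{-\gamma}+r/N+r^3V/N\big).$$

**The approximation.** Orient each edge of the tree of $v$ in the direction in which Definition 1 requires node values to be nondecreasing. Given $u_0$, let $\alpha_\omega$ be the minimum of $u_0(y)$ over the pixels $y$ such that $\pi(y)$ is reachable from $\omega$, with $\min\emptyset=1$. These values satisfy the constraints, so they define an image $u\in\mathcal U_{loc1}(v)$ with values in $[0,1]$.

A directed path cannot leave the subtree of an upper shape. So at a good pixel, $u(x)=u_0(y)$ for some $y\in Q_x$, and $|u(x)-u_0(x)|^2\le A_x(u_0)$. Elsewhere the squared error is at most 1. The set of good pixels does not depend on $u_0$. Using (12) again, the expectation in Theorem 4 is at most $C(r^{-\gamma}+r^3V/N)$.

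For $V\le N$, take $r=\lceil(N/V)^{1/4}\rceil$ and $\xi=\min(\gamma,1)/4$. For $V>N$ the statement is trivial. ∎

## References

1. P. Weiss, P. Escande, G. Bathie and Y. Dong, "Contrast invariant SNR and isotonic regressions," *International Journal of Computer Vision*, vol. 127, 2019.
2. V. Caselles, B. Coll and J.-M. Morel, "Topographic maps and local contrast changes in natural images," *International Journal of Computer Vision*, vol. 33, pp. 5–27, 1999.
3. P. Monasse and F. Guichard, "Fast computation of a contrast-invariant image representation," *IEEE Transactions on Image Processing*, vol. 9, pp. 860–872, 2000.
4. C. Ballester, V. Caselles and P. Monasse, "The tree of shapes of an image," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 9, pp. 1–18, 2003.
5. M. Entov and L. Polterovich, "$C^0$-rigidity of Poisson brackets," arXiv:0712.2913.
6. K. Samvelyan, "Rigidity versus flexibility of the Poisson bracket with respect to the $L_p$-norm," arXiv:1610.00675.
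7. K. Samvelyan and F. Zapolsky, "Rigidity of the $L^p$ norm of the Poisson bracket on surfaces," arXiv:1609.08891.
8. A. N. Kolmogorov, "On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition," *Doklady Akademii Nauk SSSR*, vol. 114, pp. 953–956, 1957.
9. A. Balitskiy and A. Berdnikov, "Local-to-global Urysohn width estimates," arXiv:2008.07718.
10. N. Alon, R. M. Karp, D. Peleg and D. West, "A graph-theoretic game and its application to the $k$-server problem," *SIAM Journal on Computing*, vol. 24, pp. 78–100, 1995.
11. A. Rosenfeld, "Adjacency in digital pictures," *Information and Control*, vol. 26, pp. 24–33, 1974.
12. L. Russo, "On the critical percolation probabilities," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, vol. 56, pp. 229–237, 1981.
13. H. Kesten, *Percolation Theory for Mathematicians*. Birkhäuser, 1982.
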